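# Sparse Recovery in Few Rounds: A Short Proof by Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive sparse recovery scheme approximates a nearly $k$-sparse vector in $\mathbb{R}^N$ from linear measurements taken in $R$ rounds. Kamath and Price proved that $\Omega(\frac kR \log^{1/R}\frac Nk)$ measurements are needed when $\log k\le \log^{1/R}\frac Nk$, with a weaker bound for larger $k$.

We prove their theorem by a single change of measure. The idea is that a random tenth of the spikes in the hard instance, scaled by ten, explains the measurements almost as well as all of them do. The proof gives the stronger bound $\Omega(k\log^{1/R}\frac Nk)$ for every $k$ and $R$.

We also give a short proof of their companion upper bound, using only ordinary Count-Sketch hashing and second moments.

## 1 Introduction

In sparse recovery we see an unknown $x\in\mathbb{R}^N$ only through linear measurements, and must compete with its best $k$-term approximation. A randomized scheme performs *$(k,C)$-sparse recovery* if for every $x$, with probability at least $3/4$, its output $\hat x$ satisfies

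$$\|x-\hat x\|^2\le C\cdot \mathrm{Err}^2(x,k),\qquad\text{where}\quad \mathrm{Err}^2(x,k)=\min_{k\text{-sparse }x'}\|x-x'\|^2. \tag{1}$$

Norms are Euclidean and logarithms are natural. An *$R$-round* scheme observes $Y^r=A^rx\in\mathbb{R}^{m_r}$ for $r=1,\dots,R$, and may use $Y^1,\dots,Y^{r-1}$ to choose $A^r$. Its cost is $m=\sum_r m_r$.

The main theorem of Kamath and Price [KP19, Theorem 2.5] bounds the information that such a scheme learns about a hard instance. It concludes that, for constant $C$,

$$m=\Omega\left(\frac kR\cdot\min\left\{\log^{1/R}\frac Nk,\ \Big(\frac{\log (N/k)}{\log k}\Big)^{1/(R-1)}\right\}\right). \tag{2}$$

Section 2 proves both the information bound and (2) from first principles. The factor $1/R$ and the second term of the minimum disappear. Section 3, which can be read independently, reproves their upper bound [KP19, Theorem 3.9] with a modified algorithm.

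| | Source | Measurements | Comment |
|---|---|---|---|
| Lower | [PW13] | $R\log^{1/R}n$ | $k=1$, $R\lesssim\log\log n$ |
| | [KP19] | $\frac1R\, k\log^{1/R}n$ | $\log k\le\log^{1/R}n$ |
| | Corollary 2.5 | $k\log^{1/R}n$ | all $k$ and $R$ |
| Upper | [KP19] | $5^Rk\log^{1/R}n\cdot\log^*(5^Rk)$ | $R\lesssim\frac{\log\log n}{\log\log\log N}$ |
| | Corollary 3.5 | $3^Rk\log^{1/R}n\cdot\log^*(2^Rk)$ | all $R$ |

*Table 1: Bounds for $R$ rounds and constant $C$, up to constant factors, with $n=N/k$.*

### 1.1 Related Work

Indyk, Price and Woodruff [IPW11] showed that $O(k\log\log\frac Nk)$ adaptive measurements suffice. Price and Woodruff [PW13] proved the lower bound for $k=1$, building on the Gaussian channel argument of [PW11]. The closest work to ours is [KP19], which contains the only earlier proof of (2) that we know of.

From [KP19] we take the hard instance and the plan of giving up an $O(1/R)$ fraction of the spikes in each round and conditioning on them. Controlling the measured signal energy by a growing sequence of thresholds is familiar from adaptive lower bounds for matrix problems [SER18, KW23]. Replacing a sum of vectors by a rescaled random subsum is Maurey's empirical method [Pis81]. Our contribution is to use that method to remove the correlations between spikes.

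Our algorithm keeps the hash-and-recover structure of [KP19]. It uses Count-Sketch [CCF02] and the standard device of subtracting an estimate from a sketch that has already been taken, as in [GLPS10].

### 1.2 Overview of Lower Bound

**Prior work.** The instance hides one spike in each of $k$ bins, under Gaussian noise. One wants to show that, once $b$ nats are known, a measurement reveals only $O(1+b/k)$ more. There are two obstacles: the posterior of a spike need not be flat, and different spikes become correlated.

For the first, [KP19] partitions each posterior into dyadic scales, conditioned on the scales of all earlier spikes, and estimates the entropy of this partition. For the second, it applies Cauchy–Schwarz. This costs $\log k$ per measurement and requires separate treatment of the first round.

**Thresholds in place of posteriors.** We never examine the shape of the posterior. We call a spike quiet if its column has been short in every matrix used so far, and we give up on the other spikes.

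**Subsampling.** *After* the measurements, delete each quiet spike with probability $9/10$, and multiply the quiet spikes that survive by $10$. These coins are independent however the spikes are correlated, so all cross terms vanish and the measurements move only a little. The true experiment is therefore close in relative entropy to one in which the deleted spikes play no part.

In that second experiment, no small set chosen by the scheme can contain many deleted spikes. We use this fact twice. The long columns of the next matrix form a small set, so most spikes stay quiet. The scheme's final guesses also form a small set, so most quiet spikes are missed.

### 1.3 Overview of Upper Bound

**Prior work.** Each round of [KP19] hashes the remaining coordinates, finds the heavy buckets nonadaptively, and discards the rest. Large coordinates that collide can cancel. To prevent this, [KP19] uses three Gaussian hashes and an anticoncentration argument.

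**Allowing cancellation.** We simply lose the colliding coordinates. For constant $R$ there are only $O(k/\log\frac Nk)$ of them, so $O(k)$ nonadaptive measurements of the residual recover them. By linearity this needs no further round. The decrease in noise from round to round follows from a second moment, which replaces the dyadic Bernstein argument of [KP19].

## 2 Lower Bound

Let $n=\lfloor N/k\rfloor$. By setting spare coordinates to zero we may assume $N=nk$. Split $[N]$ into $k$ bins of size $n$, and let $X_i$ be a uniform coordinate of bin $i$. For a parameter $\rho\ge1$, the input is

$$x=v+\xi,\qquad v=\sqrt{\rho n}\,\sum_{i=1}^k e_{X_i},\qquad \xi\sim\mathcal N(0,I_N),$$

where $X_1,\dots,X_k,\xi$ are independent. For constant $\rho$ this is the instance of [KP19], rescaled.

By fixing its coins, we may take the scheme to be deterministic. We may assume $m\le N$, since otherwise Theorem 2.4 below is trivial (with $W=[k]$). By Gram–Schmidt we may then take all $m$ measurement rows to be orthonormal.

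When a standard Gaussian vector is measured adaptively, its component orthogonal to the rows used so far remains standard Gaussian, conditioned on the answers. This follows from rotation invariance, by induction on the rounds. Hence

$$(Y^r\mid X,Y^1,\dots,Y^{r-1})\sim\mathcal N(A^rv,\,I_{m_r}). \tag{3}$$

Define information budgets $b_r$ and thresholds $t_r$ by

$$b_0=(3+\log\rho)k,\qquad t_r=\frac{10R\,b_{r-1}}k,\qquad b_r=b_{r-1}+m_rt_r=b_{r-1}\Big(1+\frac{10Rm_r}{k}\Big).$$

**Definition 2.1.** *A coordinate $j$ is **loud** in round $r$ if $\|A^re_j\|^2>e^{t_r}m_r/N$. Let $L_r$ be the set of $i\in[k]$ such that $X_i$ is not loud in any of rounds $1,\dots,r$. In particular, $L_0=[k]$.*

The squared column norms of $A^r$ sum to $m_r$, so at most $Ne^{-t_r}$ coordinates are loud in round $r$.

Fix $0\le r\le R$ and write $Y=(Y^1,\dots,Y^r)$. For weights $w\in\{0,1,10\}^k$, put

$$u=\sqrt{\rho n}\,\sum_{i=1}^k w_ie_{X_i},\qquad W=\{i: w_i=0\}.$$

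We compare two distributions on $(X,Y,w)$.

* **The true experiment $P$.** Draw $X$ and $Y$ as above. Set $w_i=1$ for $i\notin L_r$. Independently for each $i\in L_r$, set $w_i=10$ with probability $1/10$ and $w_i=0$ otherwise.
* **The reference experiment $Q$.** Draw $X$ and $w$ independently and uniformly. For $s=1,\dots,r$, let the scheme choose $A^s$ from the earlier answers, and answer with $Y^s\sim\mathcal N(A^su,\,e^{2t_s}I_{m_s})$.

Expectations refer to $P$ unless marked otherwise. Since $u$ does not involve $X_W$,

$$\text{under $Q$, given $(w,X_{\overline W},Y)$, the $X_i$ with $i\in W$ are independent and uniform in their bins.} \tag{4}$$

The key step is that the two experiments are close.

**Lemma 2.2.** $\mathrm{KL}(P\|Q)\le b_r-k$.

*Proof.* For $s\le r$,

$$Y^s-A^su=(Y^s-A^sv)+\sqrt{\rho n}\sum_{i\in L_r}(1-w_i)A^se_{X_i}.$$

Given $(X,Y)$, the coefficients $1-w_i$ in this sum are independent with mean $0$ and variance $9$, and everything else on the right is fixed. By (3) and the definition of $L_r$,

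$$\mathbb{E}\|Y^s-A^su\|^2\le m_s+9\rho n\cdot k\cdot\frac{e^{t_s}m_s}{N}=m_s(1+9\rho e^{t_s})\le m_se^{2t_s}.$$

The last step uses $e^{t_s}\ge e^3\rho\ge10\rho$.

Now take the ratio of the two densities. The factors for $X$ cancel. The factor for $w$ is at most $1$ under $P$ and equals $3^{-k}$ under $Q$. The remaining factors are Gaussian, so

$$\mathrm{KL}(P\|Q)\le k\log3+\sum_{s\le r}\left(m_st_s+\frac{\mathbb{E}\|Y^s-A^su\|^2}{2e^{2t_s}}-\frac{\mathbb{E}\|Y^s-A^sv\|^2}{2}\right)\le k\log 3+\sum_{s\le r}m_st_s.$$

Since $k\log3\le b_0-k$, this is at most $b_r-k$. ∎

It follows that the scheme cannot trap many quiet spikes in a small set.

**Lemma 2.3.** *Let $t>0$, and let $S\subseteq[N]$ be a function of $Y^1,\dots,Y^r$ with $|S|\le Ne^{-t}$. Then*

$$\mathbb{E}\,|\{i\in L_r: X_i\in S\}|\le\frac{10}{9}\cdot\frac{b_r}{t}.$$

*Proof.* Let $F=|\{i\in W:X_i\in S\}|$, so that the left side equals $\frac{10}9\mathbb{E}F$. Let $S_i$ be the part of $S$ in bin $i$. By (4),

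$$\mathbb{E}_Q[e^{tF}\mid w,Y]\le\prod_{i\in W}\Big(1+\frac{e^t|S_i|}{n}\Big)\le \exp\Big(\frac{e^t|S|}n\Big)\le e^k.$$

Jensen's inequality gives

$$t\,\mathbb{E}F-\mathrm{KL}(P\|Q)=\mathbb{E}\log\frac{e^{tF}}{dP/dQ}\le\log\mathbb{E}_Q\,e^{tF}\le k.$$

By Lemma 2.2, $t\,\mathbb{E}F\le b_r$. ∎

We apply this lemma to the loud coordinates of each round, and then to the output.

**Theorem 2.4.** *For every deterministic $R$-round scheme there is a random set $W\subseteq[k]$, of size at least $k/5$ with probability at least $3/4$, such that*

$$I(X_W;Y^1,\dots,Y^R\mid X_{\overline W},W)\le b_R=(3+\log\rho)\,k\prod_{r=1}^R\Big(1+\frac{10Rm_r}k\Big). \tag{5}$$

*Moreover, for $C\ge1$, every randomized $R$-round scheme for $(k,C)$-sparse recovery has $m\ge k$ and*

$$m\ge\frac k{11}\left(\frac{\log\lfloor N/k\rfloor}{20+3\log C}\right)^{1/R}. \tag{6}$$

*Proof.* The loud coordinates of round $r$ are determined by the first $r-1$ answers. Lemma 2.3, applied after round $r-1$ with $t=t_r$, gives $\mathbb{E}|L_{r-1}\setminus L_r|\le k/(9R)$. Summing over the rounds,

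$$\mathbb{E}\,|[k]\setminus L_R|\le k/9. \tag{7}$$

*Information.* Take $W$ from experiment $P$ with $r=R$. Then $\mathbb{E}|W|=\frac9{10}\mathbb{E}|L_R|\ge\frac45k$, and Markov's inequality for $k-|W|$ gives $\Pr[|W|<k/5]\le1/4$. Also,

$$I(X_W;Y\mid X_{\overline W},W)\le\mathbb{E}|W|\log n-H(X_W\mid w,X_{\overline W},Y).$$

By (4), the right side is the average divergence between the conditional laws of $X_W$ given $(w,X_{\overline W},Y)$ under $P$ and under $Q$. By the chain rule it is at most $\mathrm{KL}(P\|Q)\le b_R$. This proves (5).

*Measurements.* A standard Gaussian vector supported on $k$ fixed coordinates must be recovered exactly. After fewer than $k$ measurements its conditional law has no atoms, so exact recovery has probability zero. Hence $m\ge k$.

For (6), we may assume $n\ge2$. Take $\rho=32C$, and fix coins with which the scheme succeeds on our instance with probability at least $3/4$. Let $S$ contain, from each bin, one coordinate at which $\hat x$ is largest. If bin $i$ contributes $j\ne X_i$, then $\hat x_j\ge\hat x_{X_i}$, so that bin adds at least $\rho n/2=16Cn$ to $\|\hat x-v\|^2$.

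When (1) holds, $\|\hat x-v\|^2\le(\sqrt C+1)^2\|\xi\|^2\le4C\|\xi\|^2$, so $S$ misses at most $\|\xi\|^2/(4n)$ spikes. This bound has mean $k/4$, and failure of (1) adds at most $k/4$ to the expected number of misses. Thus $S$ contains at least $k/2$ spikes in expectation.

On the other hand, $|S|=k=Ne^{-\log n}$, so (7) and Lemma 2.3 give

$$\frac k2\le\frac k9+\frac{10}9\cdot\frac{b_R}{\log n}.$$

Rearranging, and then using AM–GM and $m\ge k$,

$$\log n\le\frac{3b_R}k\le(20+3\log C)\Big(1+\frac{10m}k\Big)^R\le(20+3\log C)\Big(\frac{11m}k\Big)^R.\qquad∎$$

The information bound in [KP19, Theorem 2.5] has the form $\max\{k\log k,m_1\}\prod_{r\ge2}O(1+R^2m_r/k)$. For constant $\rho$, it follows from (5) up to the choice of constants. Indeed, $k+10Rm_1=O(R)\max\{k\log k,m_1\}$, and the factor $R\le2^{R-1}$ can be absorbed into the product.

The measurement bound (2) is contained in the following corollary. It follows from Theorem 2.4 because $c^{1/R}\ge c$ for $0<c\le1$.

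**Corollary 2.5.** *For all $1\le k\le N$, $R\ge1$ and $C\ge1$, every $R$-round scheme for $(k,C)$-sparse recovery takes $\Omega\big(k(\log_{2C}\frac Nk)^{1/R}\big)$ measurements. The implied constant is absolute.*

## 3 Upper Bound

Like [KP19, Theorem 3.9], our upper bound is a reduction to nonadaptive recovery. Lemma 3.3 analyzes one round, and Theorem 3.4 combines the rounds.

### 3.1 Preliminaries

**Definition 3.1.** *Let $g\ge1$ be nondecreasing. A **black box with overhead $g$** is a nonadaptive scheme $\mathcal A(y,k,B,\delta)$, defined for $y\in\mathbb{R}^d$, $B\ge2$ and $0<\delta\le1/2$, that takes*

$$O\big(k\,g(k)\,(1+\log_B(d/k))\log(1/\delta)\big)$$

*measurements and returns a $k$-sparse $\hat y$. With probability at least $1-\delta$, it satisfies $\|y-\hat y\|^2\le B\,\mathrm{Err}^2(y,k)$.*

By convention, $\mathcal A$ returns $0$ if $k=0$, and reads $y$ directly if $k\ge d$. The following result is needed only for Corollary 3.5.

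**Theorem 3.2** ([PW12], in the form quoted as [KP19, Theorem 3.5]). *There is a black box with overhead $g(k)=1+\log^*k$.*

We write $x_S$ for $x$ with all coordinates outside $S$ set to zero. A *Count-Sketch matrix* $\Phi\in\mathbb{R}^{D\times N}$ has columns $\Phi e_i=s_ie_{h(i)}$, where the signs $s_i\in\{\pm1\}$ and buckets $h(i)\in[D]$ are independent and uniform.

### 3.2 Algorithm

Given $C\ge16$, set

$$B=\frac{\sqrt C}2,\qquad \ell=\max\Big\{1,\log_B\frac Nk\Big\},\qquad T=\ell^{1/R},\qquad\delta=\frac1{16R},$$

$$k_r=2^{r-1}k,\qquad B_r=B^{T^{r-1}},\qquad D_r=\big\lceil k_r\ell B_{r+1}^2/\delta^4\big\rceil,\qquad k'=\lfloor k_R/\ell\rfloor.$$

Every call below uses fresh randomness.

> **Filter**$(x,k,B,D,\delta)$
> 1. Draw a Count-Sketch matrix $\Phi$ with $D$ rows, and let $\hat y=\mathcal A(\Phi x,k,B,\delta)$.
> 2. Return $h^{-1}(\operatorname{supp}\hat y)$.
>
> **Recover**$(x)$
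> 1. Let $S_0=[N]$. In round $r=1,\dots,R-1$, let $S_r=S_{r-1}\cap\mathrm{Filter}(x_{S_{r-1}},k_r,B_r,D_r,\delta)$.
> 2. In round $R$, let $\tilde x$ be the restriction of $\mathcal A(x_{S_{R-1}},k_R,B_R,\delta)$ to $S_{R-1}$.
> 3. Return $\hat x=\tilde x+\mathcal A(x-\tilde x,k',B,\delta)$.

Step 3 needs no round of its own. We draw its matrix $M$ in advance, measure $Mx$ in round 1, and later subtract $M\tilde x$.

**Lemma 3.3.** *Let $B\ge2$, $D\ge200/\delta$, $\tau=\mathrm{Err}^2(x,k)$ and $S=\mathrm{Filter}(x,k,B,D,\delta)$. With probability at least $1-4\delta$, there is a set $J$ such that*

$$\text{(a) } |J|\le\frac{k^2}{\delta D},\qquad\text{(b) }\|x_{\overline S\setminus J}\|^2\le3.8B\tau,\qquad\text{(c) }\mathrm{Err}^2(x_S,2k)\le\frac\tau\delta\sqrt{\frac kD}.$$

*Proof.* Let $H$ index the $k$ largest entries of $x$ in magnitude, and let $z=x_{\overline H}$, so that $\|z\|^2=\tau$.

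(a) Let $J$ consist of the elements of $H$ that share a bucket with another element of $H$. Then $\mathbb{E}|J|\le k^2/D$, so (a) fails with probability at most $\delta$.

(b) We have $\|\Phi z\|^2-\tau=2\sum_{i<i'}\mathbf 1[h(i)=h(i')]\,s_is_{i'}z_iz_{i'}$, which has mean $0$ and variance at most $2\tau^2/D$. By Chebyshev's inequality and a union bound, with probability at least $1-2\delta$ we have $\|\Phi z\|^2\le1.1\tau$ and $\mathcal A$ succeeds. Since $\Phi x_H$ is $k$-sparse, success implies $\|\Phi x_H-\hat y\|\le(1+\sqrt B)\|\Phi z\|$.

The elements $i\in H\setminus(S\cup J)$ lie in distinct buckets, where $\Phi x_H-\hat y$ takes the values $\pm x_i$. Therefore, using $B\ge2$,

$$\|x_{\overline S\setminus J}\|^2\le\tau+1.1(1+\sqrt B)^2\tau\le3.8B\tau.$$

(c) Let $a_j$ be the sum of $z_i^2$ over bucket $j$, with one largest term omitted. Omitting any other term would leave at least $a_j$, so

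$$a_j^2\le\sum_{i\in h^{-1}(j)}z_i^2\sum_{i'\in h^{-1}(j)\setminus\{i\}}z_{i'}^2,\qquad\text{and hence}\qquad\mathbb{E}\sum_ja_j^2\le\frac{\tau^2}D.$$

Remove from $x_S$ the coordinates in $H$ and the largest entry of $z$ in each of the at most $k$ chosen buckets. This shows that

$$\mathrm{Err}^2(x_S,2k)\le\sum_{j\in\operatorname{supp}\hat y}a_j\le\Big(k\sum_ja_j^2\Big)^{1/2}.$$

The right side has mean at most $\tau\sqrt{k/D}$, so (c) fails with probability at most $\delta$. ∎

**Theorem 3.4.** *Given a black box with overhead $g$, for all $1\le k\le N$, $R\ge1$ and $C\ge16$, Recover performs $(k,C)$-sparse recovery in $R$ rounds with*

$$O\Big(3^R\,k\,g(2^Rk)\,\big(1+\log_C(N/k)\big)^{1/R}\Big)$$

*measurements.*

*Proof.* With probability at least $1-4\delta(R-1)-2\delta\ge3/4$, the conclusions of Lemma 3.3 hold in every round $r<R$ and the last two calls to $\mathcal A$ succeed. Here we use that $\tilde x$ is independent of the randomness of step 3. Assume this event.

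*Error.* Let $\tau_r=\mathrm{Err}^2(x_{S_{r-1}},k_r)$. By (c), $B_{r+1}\tau_{r+1}\le\delta\tau_r$, so $B_r\tau_r\le\delta\tau_1$ for $2\le r\le R$. By (a), the union of the sets $J$ has size at most $\sum_{r<R}k_r/\ell\le k_R/\ell$, and hence at most $k'$.

Outside this union, (b) bounds $x-\tilde x$ on each set $S_{r-1}\setminus S_r$, and step 2 bounds it on $S_{R-1}$. Thus

$$\mathrm{Err}^2(x-\tilde x,k')\le3.8\sum_{r=1}^RB_r\tau_r\le3.8(B+R\delta)\tau_1\le4B\tau_1.$$

Step 3 then gives $\|x-\hat x\|^2\le4B^2\tau_1=C\,\mathrm{Err}^2(x,k)$.

*Cost.* Since $\log\ell=R\log T\le RT$, step 1 has $\log_{B_r}(D_r/k_r)\le2T+\log_2(2\ell/\delta^4)=O(RT)$. Step 2 has $\log_{B_R}(N/k_R)\le T$. In step 3, either $k'=0$, or $k'\ge k/(2\ell)$ and so $k'(1+\log_B(N/k'))=O(k'\ell)=O(k_R)$.

The total is therefore $O(R\log(2R)\cdot 2^Rk\,g(2^Rk)\,T)$. Finally, $R\log(2R)2^R=O(3^R)$, and $B\ge C^{1/4}$ gives $\ell\le4(1+\log_C(N/k))$. ∎

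Substituting Theorem 3.2 gives the following.

**Corollary 3.5.** *For $16\le C\le N/k$ and every $R\ge1$, $(k,C)$-sparse recovery is possible in $R$ rounds with $O\big(3^Rk(\log_C\frac Nk)^{1/R}\log^*(2^Rk)\big)$ measurements.*

For constant $R$, Corollaries 2.5 and 3.5 agree to within a factor $O(1+\log^*k)$ throughout this range of $k$ and $C$.
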